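# Nearly periodic bamboo trimming with subpolynomial excess height

Claude

*Autonomous unpublished manuscript*

**Abstract.** In discrete Bamboo Garden Trimming (BGT), $n$ bamboos grow at daily rates $1=h(1)\ge\dots\ge h(n)>0$, and at most one is cut each day. No schedule keeps the garden below the total rate $H=\sum_j h(j)$. We study schedules that cut each bamboo at essentially constant intervals, for which the best known height was $H+O(\sqrt H)$. For every fixed $\varepsilon>0$ we obtain height $H+O_\varepsilon(H^\varepsilon)$, while each bamboo $b_j$ is cut every $p_j-1$, $p_j$ or $p_j+1$ days for some integer $p_j$. The exponent $\varepsilon$ cannot be replaced by zero. A randomized algorithm finds the schedule with an almost linear expected number of arithmetic operations. For exactly constant intervals we treat the mean height instead of the maximum height. We show that the worst-case ratio to the square-root lower bound is $1+\Theta(a)$, where $a=1/\sum_j\sqrt{h(j)}$.

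**Keywords:** Bamboo trimming, Pinwheel scheduling, Perfectly periodic schedules, Smooth numbers.

## 1 Introduction

A garden consists of bamboos $b_1,\dots,b_n$, all of initial height zero. Every day $b_j$ grows by $h(j)$, and then at most one bamboo is cut back to zero. The *height* of a schedule is the supremum of the heights reached. We normalize $1=h(1)\ge\dots\ge h(n)>0$ and put $H=\sum_j h(j)$. Every schedule has height at least $H$ [8].

Della Croce [5] singled out the regime $H\gg h(1)$ and obtained an approximation ratio tending to $12/7$ there. His algorithm rounds the rates to two geometric sequences, splits the days into residue classes, and lets bamboos of compatible rates share a class. Gąsieniec et al. [8] also subdivide residue classes, and reach height $H+3\sqrt H$. For arbitrary gardens, the ratios $4/3$ and $9/7$ are due to Kawamura [12] and Mishra [14].

Subdividing residue classes gives *exactly periodic* schedules, in which $b_j$ is cut precisely every $q_j$ days. These are studied under the name of perfectly periodic schedules [1, 2], since a client who knows its period can sleep between services. Relaxations with small variation between the gaps are considered in [3, 7].

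If the gaps may vary freely, Fetik [6] recently obtained height $H+O(\log^3 2H)$, in polynomial time of high degree. He also proved that no bound $H+O(1)$ holds for all gardens. His guarantee concerns only the longest gap of each bamboo. When the gaps of a bamboo may differ by at most a constant, we know of no bound in the literature better than $H+O(\sqrt H)$.

We show that one day of tolerance removes the whole polynomial loss. Call a schedule *nearly periodic* if every bamboo $b_j$ satisfies both conditions below.

- There is an integer $p_j$ such that consecutive cuts of $b_j$ are $p_j-1$, $p_j$ or $p_j+1$ days apart.
- There are reals $\phi_j,\pi_j$ such that, for all $k$, the $k$-th cut of $b_j$ is within one day of $\phi_j+k\pi_j$.

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that every garden has a nearly periodic schedule of height at most $H+C_\varepsilon H^\varepsilon$. A randomized algorithm always finds one, using $O_\varepsilon(n\log n+H^{1+\varepsilon})$ operations in expectation.*

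Here arithmetic, comparisons, rounding and drawing a random integer count as single operations. The approximation ratio is $1+O_\varepsilon(H^{\varepsilon-1})$, even against unrestricted schedules. In pinwheel terms, an instance with smallest deadline $d$ and density at most $1-C_\varepsilon d^{\varepsilon-1}$ has a nearly periodic schedule. Theorem 1 does not improve Fetik's bound for unrestricted schedules. His lower bound shows that it fails for $\varepsilon=0$.

Our second result needs no tolerance. With exact periods $q_j$, the long-run mean of the total height, measured before the daily cut, is $(\mathrm{cost}+H)/2$, where
$$\mathrm{cost}=\sum_j h(j)\,q_j .$$
Put $W=\sum_j\sqrt{h(j)}$ and $a=1/W$. Since $\sum_j1/q_j\le1$, the Cauchy–Schwarz inequality gives $\mathrm{cost}\ge W^2$. Bar-Noy, Nisgav and Patt-Shamir [1] placed the worst-case ratio of the optimal cost to $W^2$ between $1+\Omega(a^2)$ and $1+O(a^{1/3})$. Applying [8] to the rates $\sqrt{h(j)}$ gives $1+O(a^{1/2})$. We close the gap at $1+\Theta(a)$.

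**Theorem 2.** *Every garden has an exactly periodic schedule of cost at most $(W+1)(W+28)$. There are gardens with arbitrarily large $W$ in which every exactly periodic schedule has cost at least $W^2+W/12$.*

The idea behind Theorem 1 is to round periods to integers with only small prime factors. These are much denser than two geometric sequences, and they still fit together. They are known to occur in almost all very short intervals, but not in all of them. We therefore divide the days into three *streams* with random frequencies, which gives each bamboo two independent chances of a good rounding.

Let $\alpha_1,\alpha_2,\alpha_3>0$ have sum one. Sort the pairs $(r,\nu)$, with $r\in\{1,2,3\}$ and integer $\nu\ge1$, by increasing $\nu/\alpha_r$, breaking ties by $r$. This is the classical Jefferson apportionment order. The position $T_r(\nu)$ of $(r,\nu)$ is the $\nu$-th day of stream $r$. For $\alpha=(2/9,3/9,4/9)$, the following pattern repeats.

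| day | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| stream | 3 | 2 | 1 | 3 | 2 | 3 | 1 | 2 | 3 |

A *class of modulus $q$* in stream $r$ consists of the days $T_r(\nu)$ with $\nu$ in one residue class modulo $q$. In the example, the class $\nu\equiv0\pmod 3$ of stream 3 contains the days $6,13,19,27,33,\dots$, with gaps in $\{6,7,8\}$. A *three-stream schedule* assigns pairwise disjoint classes to the bamboos.

**Lemma 1.** *Every three-stream schedule is nearly periodic. A bamboo with a class of modulus $q$ in stream $r$ never waits more than $q/\alpha_r+2$ days for a cut.*

*Proof.* Counting the pairs up to $(r,\nu)$ gives
$$T_r(\nu)=\nu+\sum_{r'<r}\Big\lfloor\frac{\nu\alpha_{r'}}{\alpha_r}\Big\rfloor+\sum_{r'>r}\Big(\Big\lceil\frac{\nu\alpha_{r'}}{\alpha_r}\Big\rceil-1\Big).$$
Thus $\nu/\alpha_r-2\le T_r(\nu)\le\nu/\alpha_r$, which gives the waiting time and the second condition. When $\nu$ increases by $q$, each of the two rounded terms increases by $\lfloor q\alpha_{r'}/\alpha_r\rfloor$ or by one more. This gives the first condition. ∎

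Small rates are handled by Kawamura's folding [12], in the form used in [6].

**Lemma 2.** *Weights $w_1,\dots,w_n\in(0,1]$ of sum $S$ can be grouped, in $O(n\log n)$ operations, into* items *with weights in $[1/2,1]$ and total weight in $[S,S+1]$, as follows. Each item is the root of a full binary tree whose leaves are original weights. A leaf $w_j$ at depth $d$ below an item of weight $v$ satisfies $w_j\le2^{-d}v$.*

*Proof.* While the two smallest weights satisfy $v\le v'\le1/2$, replace them by a parent of weight $2v'$. If one weight below $1/2$ remains, raise it to $1/2$. No step decreases the total, and no step increases the total minus the minimum. The final minimum is at most one. ∎

Given a class of modulus $q$ for an item, let the two children of each node take its days alternately. A leaf at depth $d$ then receives a class of modulus $2^dq$ in the same stream.

## 2 Main result

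Fix $0<\theta\le1/50$. Let $m$ be an integer that is sufficiently large in terms of $\theta$. It plays the role of the target height. Put
$$Y=\lceil m^\theta\rceil,\qquad Q=Y^{12},\qquad \Delta=Y^{24}.$$
A positive integer is *smooth* if it has no prime factor above $Y$. We write $P(g)$ for the largest prime factor of $g>1$.

The *capacity* of a class of modulus $q$ in stream $r$ is $\alpha_rm/q$, so the three streams have total capacity $m$. We are given items of weights $v_i\in[1/2,1]$ with
$$\sum_i v_i\le m-Y^{42}.\tag{1}$$
We must give them disjoint classes so that item $i$ has capacity at least $v_i$.

**Random choices.** Draw $u_1,u_2$ independently and uniformly from $\{3m+1,\dots,4m\}$. Put $u_3=12m-u_1-u_2$ and $\alpha_r=u_r/(12m)$. Then $1/4\le\alpha_r\le1/2$ for each $r$.

Let $D_*$ be the largest power of two with $8\Delta YQD_*\le m$, and let $\mathcal D=\{1,2,4,\dots,D_*\}$. For each $D\in\mathcal D$, draw $Y^3$ integers uniformly from $(D,DY]$ and keep the smooth ones. All draws are independent.

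Let $\mathcal M$ be the smallest set that contains $\mathcal D$ and the kept integers and is closed under $M\mapsto M/P(M)$ for $M>1$. Its elements are called *types*. All types are at most $D_*Y$, and
$$|\mathcal M|\le(Y^3+1)(1+\log_2m)^2\le Y^4 .$$

**Bins.** View $\mathcal M$ as a tree with root $1$, in which $M/P(M)$ is the parent of $M$. Let $s(M)$ be the size of the subtree of $M$.

In each stream, start with the $Q$ classes of modulus $Q$, and say that they have type $1$. Go through the types $M>1$ in increasing order. For each, take $Y^8s(M)$ classes of the parent type and split each of them into $P(M)$ classes of modulus $QM$. These have type $M$.

Type $M$ receives at least $Y^8s(M)$ classes and gives away $Y^8(s(M)-1)$. The classes that remain in stream $r$ are the *bins of kind $(r,M)$*. The bins partition the days, and each kind has between $Y^8$ and $Y^{13}$ bins. Their capacity is
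$$c_r(M)=\frac{\alpha_rm}{QM}\ge2\Delta .\tag{2}$$

Item $i$ *suits* the kind $(r,M)$ if there is a smooth integer $g_i$ with
$$\frac{c_r(M)}{v_i}-\Delta<g_i\le\frac{c_r(M)}{v_i}.\tag{3}$$
An item that suits every kind is a *filler*. For $D\in\mathcal D$, an item is *$D$-bad* if it suits no kind $(r,M)$ with $D<M\le DY$.

The next lemma shows that smooth periods fit together. It builds scheduling trees in the sense of [1].

**Lemma 3.** *Every finite multiset of smooth integers can be divided into groups and a remainder with two properties. Each group is the list of moduli of a partition of $\mathbb Z$ into residue classes. The reciprocals of the remainder sum to less than $Y^2$.*

*Proof.* Regard the integers as tokens. Whenever $P(g)$ tokens have the same value $g>1$, merge them into one token of value $g/P(g)$. This preserves the sum of reciprocals. Continue until no merge is possible.

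Each token of value $1$ yields a group, because undoing a merge splits a residue class modulo $g/P(g)$ into $P(g)$ classes modulo $g$. The other tokens have reciprocal sum less than
$$\sum_{g>1\text{ smooth}}\frac{P(g)}g\le Y\sum_{g'\text{ smooth}}\frac1{g'}\le Y\prod_{\nu=2}^Y\frac{\nu}{\nu-1}=Y^2.\qquad∎$$

**Filling bins.** For a set $S$ of items, the routine $\mathrm{Fill}(S,r,M)$ applies Lemma 3 to the numbers $g_i$ of the unplaced items of $S$ that suit $(r,M)$. It gives each group its own free bin of that kind, as long as one is available.

Write $c=c_r(M)$. A placed item receives a class of modulus $QMg_i$, whose capacity is $c/g_i\ge v_i$. In a group we have $\sum1/g_i=1$, and (3) gives $v_i>(c-\Delta)/g_i$. Hence the routine has two properties.

- **(F1)** Every bin that it fills holds weight greater than $c-\Delta\ge c/2$.
- **(F2)** If a free bin of this kind remains afterwards, then the unplaced items of $S$ that suit $(r,M)$ weigh less than $Y^2c$ in total.

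> **Algorithm $TS$**
>
> **Input:** items of weights in $[1/2,1]$ satisfying (1).
>
> 1. Repeat the random choices until both of these hold:
>    (a) the non-fillers have total weight at most $m/Y^6$;
>    (b) for each $D\in\mathcal D$, the $D$-bad items have total weight at most $m/(Y^6D)$.
> 2. Build the bins. Reserve $Y^7$ bins of kind $(1,D_*)$ and declare all others free.
> 3. For $D=1,2,4,\dots,D_*$, call $\mathrm{Fill}(\text{non-fillers},r,M)$ for every kind with $D<M\le DY$.
> 4. Call $\mathrm{Fill}(\text{fillers},r,M)$ for every kind, in nondecreasing order of $M$.
> 5. Split each reserved bin into $\lfloor c_1(D_*)\rfloor$ classes of equal modulus. Give one class to each unplaced item.

Proposition 1 supplies the number theory. Proposition 2 shows that Step 1 ends quickly, and Proposition 3 shows that the other steps place every item.

Call a positive integer $x$ *$t$-poor* if $(x-t,x]$ contains fewer than $t/Y$ smooth integers. Estimates of the following kind, with the exponent $1/2$, are due to Matomäki and Radziwiłł [13], following Heath-Brown [9]. We include a proof of the form we need.

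The proof uses three standard facts. For the first two, let $B(\xi)=\sum_{\nu\le L}\beta_\nu\nu^{-\mathrm i\xi}$, $G=\sum|\beta_\nu|^2$ and $T\ge2$.

- **Mean values** [11, Chapter 9]. We have $\int_{-T}^T|B(\xi)|^2d\xi\ll(T+L)G$.
- **Large values** ([10]; see [11, Chapter 9]). The number of $1$-separated points of $[-T,T]$ at which $|B|\ge V$ is $\ll(GLV^{-2}+G^3LTV^{-6})(\log 2LT)^{O(1)}$.
- **Derivative tests** [11, Chapter 8]. For each $k$ there is $\eta>0$ such that $\sum_{\nu\in I}\nu^{-\mathrm i\xi}\ll_kN^{1-\eta}$ for all intervals $I\subseteq[N/3,3N]$ and all $N^{1/4}\le|\xi|\le N^k$.

**Proposition 1.** *If $1\le t\le Z\le m$, then at most $YZ/\sqrt t$ integers in $[Z,2Z]$ are $t$-poor.*

*Proof.* The claim is trivial for $t\le Y$, so assume $t>Y$. Fix an even integer $k\ge10/\theta$ and put $N=Z^{1/k}$. Then $m^{\theta/k}\le N\le Y^{1/10}$. Define the integer $\ell$ by
$$N^{\ell+2}\le t<N^{\ell+3},$$
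so that $8\le\ell\le k-2$, and put $T=N^{k-\ell}$. Implied constants may depend on $k$, and $o(1)$ refers to $m\to\infty$.

Fix a $C^\infty$ function $\varphi$ that is positive on $(-1,1)$ and zero elsewhere. Fix a $C^\infty$ probability density $\kappa$ supported in $[0,1]$, and let $\kappa_1(y)=(T/N)\kappa(Ty/N)$. Write $\hat f(\xi)=\int f(y)e^{-\mathrm i\xi y}dy$. Define
$$A(\xi)=\sum_\nu\frac{\varphi(\log(\nu/N))}{\nu}\Big(\frac\nu N\Big)^{-\mathrm i\xi},\qquad A(\xi)^k=\sum_\nu\lambda_\nu\Big(\frac\nu Z\Big)^{-\mathrm i\xi}.$$
The coefficients $\lambda_\nu$ vanish unless $\nu$ is smooth. By the divisor bound, $0\le\lambda_\nu\le N^{o(1)}/Z$. Consider
$$F(y)=\sum_\nu\lambda_\nu\kappa_1\big(y-\log(\nu/Z)\big)=\frac1{2\pi}\int A(\xi)^k\,\hat\kappa(\xi N/T)\,e^{\mathrm i\xi y}d\xi.\tag{4}$$

Let $x\in[Z,2Z]$ be $t$-poor and let $Ze^y\in[x,x+1)$. Only integers $\nu\in[x-3N^{\ell+1},x]\subseteq(x-t,x]$ contribute to $F(y)$, and each contributes at most $N^{-\ell-1+o(1)}$. Therefore
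$$F(y)\le N^{2+o(1)}/Y=o(1).\tag{5}$$
Each poor $x$ thus gives its own interval of values $y\in[0,1]$, of length at least $1/(3Z)$, on which (5) holds.

We now split the integral in (4). The range $|\xi|>T$ contributes $o(1)$, since $A$ is bounded and $\hat\kappa$ decays faster than any power.

For $|\xi|\le N^{1/4}$, comparing the sum with its integral gives $A(\xi)=\hat\varphi(\xi)+O(N^{-3/4})$. This range therefore contributes $(\varphi^{*k}*\kappa_1)(y)+o(1)$. The convolution is at least a constant $c_0>0$ for $y\in[0,1]$.

On the remaining range, the derivative tests and partial summation give $|A|\le N^{-\sigma_0}$ for some $\sigma_0=\sigma_0(k)>0$. Divide this range into the set $E_*$ where $|A|\le N^{-1/4}$ and $O(\log N)$ sets
$$E_\sigma=\{\xi:\ N^{-\sigma}<|A(\xi)|\le2N^{-\sigma}\},\qquad \sigma_0\le\sigma\le1/4 .$$
For $1\le j\le k$, the polynomial $A^j$ has $L\ll N^j$ and $G\le N^{-j+o(1)}$. The large values estimate bounds the measure of $E_\sigma$ by
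$$|E_\sigma|\le N^{2j\sigma+o(1)}\big(1+N^{\omega}\big),\qquad \omega=k-\ell-2j(1-2\sigma).\tag{6}$$
There are three cases.

1. *The sets $E_\sigma$ with $2k\sigma\le\ell-2$.* Take $j=k/2-1$. Then $\omega=2-\ell+2(k-2)\sigma\le0$, and (6) gives $\int_{E_\sigma}|A|^k\le N^{-2\sigma+o(1)}$. Together these sets contribute $o(1)$ to (4), uniformly in $y$.

2. *The sets $E_\sigma$ with $2k\sigma>\ell-2$.* Take $j=k-\lfloor(\ell-2)/(4\sigma)\rfloor\ge k/2$. Then
$$\omega\le(4\sigma-1)\Big(k-\frac{\ell-2}{2\sigma}\Big)\le0 .$$
By (6), $\int_{E_\sigma}|A|^{2k}\le N^{-2(k-j)\sigma+o(1)}\le N^{-(\ell-3)/2+o(1)}$.

3. *The set $E_*$.* By the mean value estimate,
$$\int_{E_*}|A|^{2k}\le N^{-\ell/2}\int_{-T}^T|A^{k-\ell}|^2\le N^{-\ell/2+o(1)} .$$

Let $F_2$ be the contribution of cases 2 and 3 to (4). By Plancherel's theorem,
$$\int|F_2|^2\le N^{-(\ell-3)/2+o(1)}\le N^{3+o(1)}t^{-1/2}.$$
Wherever (5) holds in $[0,1]$, we have $|F_2(y)|\ge c_0/2$. The number of poor integers is therefore at most $ZN^{3+o(1)}t^{-1/2}\le YZ/\sqrt t$. ∎

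**Proposition 2.** *A single set of random choices satisfies (a) and (b) with probability at least $1/2$.*

*Proof.* Fix an item $i$, a stream $r$ and a positive integer $M\le D_*Y$. Put $Z=m/(QM)$ and
$$x_r(M)=\Big\lfloor\frac{c_r(M)}{v_i}\Big\rfloor=\Big\lfloor\frac{u_r}{12QMv_i}\Big\rfloor\in[Z/8,Z].$$
Each value of $u_r$ has probability at most $1/m$, also for $r=3$. Hence each value of $x_r(M)$ has probability at most $12/Z$. Applying Proposition 1 to three dyadic intervals gives
$$\Pr[x_r(M)\text{ is }t\text{-poor}]\le12Y/\sqrt t\qquad(1\le t\le Z/8).\tag{7}$$

*Condition (a).* Fix $\mathcal M$, which is independent of the $u_r$. If $x_r(M)$ is not $\Delta$-poor, then item $i$ suits $(r,M)$. We have $\Delta\le Z/8$ by the choice of $D_*$. By (7), the item is a non-filler with probability at most
$$3Y^4\cdot12Y/\sqrt\Delta=36Y^{-7}.$$
The total weight is at most $m$. By Markov's inequality, (a) fails with probability at most $36/Y$.

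*Condition (b).* Fix $D\in\mathcal D$ and apply (7) with $M=1$ and $t=\Delta D$. Since $u_1$ and $u_2$ are independent,
$$\Pr[x_1(1)\text{ and }x_2(1)\text{ are both }\Delta D\text{-poor}]\le\frac{144Y^2}{\Delta D}.\tag{8}$$

Suppose instead that $x=x_r(1)$ is not $\Delta D$-poor for some $r$. Then $(x-\Delta D,x]$ contains at least $\Delta D/Y$ smooth integers $\nu$, all larger than $D$. Multiplying prime factors one at a time shows that each has a smooth divisor $M\in(D,DY]$. For such a divisor, $g_i=\nu/M$ satisfies (3).

One $M>D$ divides at most $\Delta$ integers of the interval, so at least $D/Y$ different divisors $M$ arise. Each draw from $(D,DY]$ hits one of them with probability at least $Y^{-2}$. All $Y^3$ draws miss with probability at most $e^{-Y}$.

Together with (8), this shows that item $i$ is $D$-bad with probability at most $Y^{-8}/D$. By Markov's inequality and $|\mathcal D|\le Y$, condition (b) fails with probability at most $1/Y$. ∎

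Estimate (8) is the reason for using three streams. Bins of type about $D$ have total capacity of order $m/D$, up to powers of $Y$. One random frequency would only bound the weight of the $D$-bad items by about $m/\sqrt D$.

**Proposition 3.** *If (1), (a) and (b) hold, then Steps 2–5 give every item a class of capacity at least its weight.*

*Proof.* We treat Steps 3, 4 and 5 in turn.

*Step 3.* We prove by induction that no kind runs out of free bins, and that after round $D$ the unplaced non-fillers weigh at most
$$\frac{4m}{Y^6D}.\tag{9}$$
Consider a kind $(r,M)$ treated in round $D$, and let $D_0\le D$ be the first round that treats it. By (a) or by induction, the unplaced non-fillers weigh at most $8m/(Y^6D_0)$ at the start of round $D_0$. Since $M\le D_0Y$, each filled bin of this kind removes weight at least $m/(8Y^{13}D_0)$, by (F1). So at most $64Y^7$ bins of this kind are filled, and free ones remain.

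Property (F2) therefore applies to every call in round $D$. An unplaced non-filler is either $D$-bad or suits one of the at most $3Y^4$ kinds of that round. The total weight of such items is at most
$$\frac m{Y^6D}+3Y^4\cdot\frac{Y^2m}{QD}=\frac{4m}{Y^6D}.$$
This proves (9). After Step 3, each kind still has at least $Y^8-65Y^7\ge Y^7$ free bins.

*Step 4.* There are at most $3Y^{17}$ bins in all. By the maximality of $D_*$ we have $c_1(D_*)<16\Delta Y$, so the reserved capacity is at most $16Y^{32}$. If all other bins were filled, then by (F1) they would hold weight at least
$$m-16Y^{32}-3Y^{17}\Delta>m-Y^{42},$$
contrary to (1).

Hence some call of Step 4, of type $M$ say, leaves a free bin. Fillers suit every kind. By (F2), the unplaced fillers then weigh less than
$$\frac{Y^2m}{QM}.\tag{10}$$
If $M<D_*$, choose $D\in\mathcal D$ with $M<D\le2M$. When the kind $(1,D)$ is reached, the unplaced fillers weigh less than $8Y^2c_1(D)$. By (F1) they fill at most $16Y^2<Y^7$ bins. That call also leaves a free bin, so (10) holds afterwards with $D$ in place of $M$. Repeating this argument, the unplaced fillers weigh less than $Y^2m/(QD_*)$ at the end of Step 4.

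*Step 5.* Put $c=c_1(D_*)\ge m/(4QD_*)$. By the two bounds just proved, all unplaced items together weigh at most $(16Y^6+4Y^2)c\le17Y^6c$. There are at most $34Y^6c$ of them. The reserved bins provide $Y^7\lfloor c\rfloor\ge34Y^6c$ classes, each of capacity at least one. ∎

**Proof of Theorem 1.** We may assume $\varepsilon\le1$. Put $\theta=\varepsilon/50$ and fold the rates by Lemma 2.

If $H$ is below a constant depending on $\varepsilon$, serve the at most $2H+2$ items in rotation. This gives an exactly periodic schedule of height at most $2H+2=H+O_\varepsilon(1)$.

Otherwise put $m=\lceil H+H^\varepsilon\rceil$. Then (1) holds, and we run Algorithm $TS$. By Propositions 2 and 3, each item $i$ receives a class of modulus $q\le\alpha_rm/v_i$ in some stream $r$. A bamboo $b_j$ at depth $d$ below it receives a class of modulus $2^dq$. By Lemma 1 the schedule is nearly periodic, and the height of $b_j$ never exceeds
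$$h(j)\Big(\frac{2^dm}{v_i}+2\Big)\le m+2 .$$

For the running time, a sieve tabulates $P(g)$ and the largest smooth integer not exceeding $g$, for all $g\le m$. There are at most $2m$ items, so one trial of Step 1 takes $O(mY^4)$ operations. At most two trials are needed in expectation. Step 2 takes $O(Y^{17})$ operations. There are $O(Y^4\log m)$ calls of Fill, each taking $O(m\log m)$ operations. With the folding, the total is $O_\varepsilon(n\log n+H^{1+\varepsilon})$. The output consists of the three frequencies and, for each bamboo, a stream, a modulus and a residue. ∎

For three-stream schedules, the term $H^\varepsilon$ cannot be replaced by a power of $\log H$. Let $f(x)$ be the largest number of pairwise disjoint residue classes with distinct moduli at most $x$. Croot [4], working on a problem of Erdős and Stein, proved that $f(x)\le x\exp(-c\sqrt{\log x\log\log x})$ for some $c>0$ and all large $x$.

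**Proposition 4.** *There are a constant $c'>0$ and gardens with arbitrarily large $H$ in which every exactly periodic or three-stream schedule has height at least $H+\exp(c'\sqrt{\log H\log\log H})$.*

*Proof.* Let $h(j)=n/(n+j-1)$ for $1\le j\le n$. Then $n/2\le H\le n$, and distinct rates differ by at least $1/(4n)$. Take such a schedule of height $H+E$. We may assume $E\le H$.

The mean gap $\pi_j$ of $b_j$ is at most $(H+E)/h(j)\le4n$, and its modulus is no larger than $\pi_j$. So the $\pi_j$ take at most $3f(4n)$ values.

Put $s_j=(H+E)/\pi_j$. Then $s_j\ge h(j)$ and $\sum_js_j\le H+E$. A set of $k$ bamboos with the same $\pi_j$ contributes at least $k(k-1)/(8n)$ to $\sum_j(s_j-h(j))$. By the Cauchy–Schwarz inequality,
$$E\ge\frac{n}{24f(4n)}-\frac18 .$$
Croot's bound completes the proof. ∎

We turn to Theorem 2. From here on, classes are ordinary residue classes of days.

**Proposition 5.** *Every garden has an exactly periodic schedule of cost at most $(W+1)(W+28)$.*

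*Proof.* Apply Lemma 2 to the weights $\sqrt{h(j)}$, and let $V\in[1,W+1]$ be the total weight of the items. If an item of weight $v$ gets period $q$, its leaves contribute at most $\sum 4^{-d}v^2\cdot2^dq=v^2q$ to the cost. It suffices to find periods with $\sum_iv_i^2q_i\le V(V+27)$.

Lay the items along $[0,V)$ in order of weight, as consecutive segments of lengths $v_i$. An item *belongs* to an interval $I$ if its left endpoint lies in $I$. Let $\delta(I)$ be the largest difference between the weights of two items belonging to $I$. Over any family of disjoint intervals, the values $\delta(I)$ sum to at most $1/2$.

Starting from $[0,V)$, bisect an interval $J$ whenever $|J|\ge4$ and $|J|\,\delta(J)>1$. We claim that the final intervals $I$ satisfy
$$\sum_I\frac1{|I|}\le4.\tag{11}$$
This is clear if nothing is bisected. Otherwise, the minimal bisected intervals are disjoint and satisfy $1/|J|<\delta(J)$. Every bisected interval contains a minimal one, and the reciprocal lengths of $J$ and its ancestors sum to less than $2/|J|$. So the reciprocal lengths of all bisected intervals sum to at most one. Each bisected interval has at most two final halves, and (11) follows.

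Split a residue class in two at every bisection. A final interval $I$ then owns a class of modulus $V/|I|$. Serve its $k$ items in rotation on that class. Each has period $q_i=V/s_i$, where $s_i=|I|/k$.

The total weight of these items differs from $|I|$ by at most one. Moreover, either $I=[0,V)$ or $|I|\ge2$. In both cases $|I|/2\le k\le3|I|$, so $s_i\ge1/3$. The stopping rule gives $|I|\,\delta(I)\le2$. The mean weight in $I$ is within $1/k$ of $s_i$, and the variance is at most $\delta(I)^2/4$. Therefore
$$\sum_{i\text{ in }I}\frac{(v_i-s_i)^2}{s_i}\le3\Big(\frac{k\,\delta(I)^2}4+\frac1k\Big)\le\frac92\,\delta(I)+\frac6{|I|}.$$
By (11), the sum over all final intervals is less than $27$. Since $\sum s_i=\sum v_i=V$,
$$\sum_iv_i^2q_i=V\sum_i\frac{v_i^2}{s_i}=V\Big(V+\sum_i\frac{(v_i-s_i)^2}{s_i}\Big)\le V(V+27).\qquad∎$$

The lower bound adapts the Mirsky–Newman argument for exact covering systems.

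**Proposition 6.** *Let $n\ge2$, $h(1)=\dots=h(n-1)=1$ and $h(n)=1/4$. Every exactly periodic schedule has cost at least $W^2+W/12$.*

*Proof.* Put $w_j=\sqrt{h(j)}$ and $s_j=W/q_j$. Let $\rho=1-\sum_j1/q_j$ be the density of the idle days. Expanding the squares gives
$$\frac{\mathrm{cost}-W^2}{W}=W\rho+\sum_j\frac{(w_j-s_j)^2}{s_j}.\tag{12}$$
There are two cases.

1. *Some $j<n$ has $q_j\ge q_n$.* Then $s_j\le3/4$ or $s_n\ge3/4$. The corresponding term of (12) is at least $1/12$.

2. *All $j<n$ have $q_j<q_n$.* Over one common period of $L$ days, the function $t\mapsto e^{2\pi\mathrm it/q_n}$ sums to zero. It also sums to zero on the days of each $b_j$ with $j<n$, because $q_n\nmid q_j$. On the days of $b_n$ its sum has absolute value $L/q_n$. The idle days must cancel this sum, so $\rho\ge1/q_n$. Hence (12) is at least $s_n+(1/2-s_n)^2/s_n\ge\sqrt2-1$. ∎

Propositions 5 and 6 together prove Theorem 2.

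## 3 Conclusions

Rounding rates and sharing residue classes, as in [5], reaches height $H+H^{o(1)}$ as $H\to\infty$, once the rounding uses smooth numbers and the days form three streams. Every cut then stays within one day of an exact arithmetic progression. For the mean height under exact periods, the worst-case ratio to the square-root bound is $1+\Theta(a)$. The constants in Theorem 1 are large, and we have not tried to optimize them.

We have not shown that the tolerance in Theorem 1 can be removed. An estimate with $t$ in place of $\sqrt t$ in Proposition 1 would make one random frequency enough. Two streams would then give each bamboo only two consecutive gap lengths. It also remains open whether Proposition 4 extends to all nearly periodic schedules.
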